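# Minimum Lateness for Matching a Clairvoyant Energy Harvesting Transmitter on a Static Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how late an online transmitter must be in order to need no more energy than a clairvoyant transmitter that meets every deadline. Divisible packets arrive arbitrarily in $[0,T]$, each with a delivery window of length at most $D$. The channel is static and Gaussian, and the battery is unlimited. We give a parameter-free event-triggered design that never spends more than the offline minimum energy, for all nondecreasing convex power functions at once. Its lateness is at most $DN(T/D)\approx\sqrt{DT}-D/3$, where $N$ is defined by the renewal function of the uniform distribution. Without a peak-power limit this value is exactly optimal: any smaller lateness makes the competitive ratio for energy infinite. We then require success on every harvesting profile on which the clairvoyant transmitter succeeds. For $T\ge D$ and peak rate $R$, the minimum of $D$ plus the lateness is, within absolute constant factors, $\min\{((2+R)D^2T)^{1/3},\sqrt{DT}\}$. We also determine its order when the online transmitter has a sufficiently small relative energy margin.

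## I. Introduction

### A. Motivation and Related Work

Energy-efficient transmission is well understood when data and energy arrivals are known in advance [1]–[3]. Cong and Zhou [4] asked what can be guaranteed when nothing is known about the future harvest. For a single batch of data, they designed an event-triggered transmitter that replans as if nothing more will arrive. They also compared designs by inclusion of their *energy sets*, the sets of harvesting profiles on which the designs succeed. Unknown data arrivals were left for future work.

Earlier comparisons between online and offline transmitters under arbitrary arrivals fall mainly into two groups.

The first group assumes that the total amount of data is known. The optimal competitive ratio for the completion time is then 2 [5], [6], even if the data arrive gradually [7]. For a known number $P$ of equal packets with a common deadline, the energy ratio $1+\log P$ is achievable [8].

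The second group allows unknown traffic and keeps the deadlines hard. This is the speed-scaling model of Yao, Demers and Shenker [9]. For the power function $r^\alpha$, the best competitive ratio grows exponentially in $\alpha$ [10], even with equal windows [11]. For the Gaussian power function it is infinite [8, Remark 1]. With an energy budget, no constant ratio is possible for non-preemptive maximum lateness [12].

Delay is the natural resource to offer in exchange. For stochastic systems, the average delay grows as the inverse square root of the excess power [13]. For arbitrary arrivals, universal scheduling approaches a finite-lookahead benchmark up to a positive gap [14]. A harvesting node, however, may have no spare energy with which to pay a gap. We therefore ask: *how much lateness allows an online transmitter to succeed on every traffic pattern and harvesting profile on which a clairvoyant transmitter is on time?*

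### B. Our Contributions

We answer this question for divisible packets, a static Gaussian channel and an unlimited battery.

First, we find an exact threshold for the total energy when there is no peak-power limit (Theorem 1). With lateness $DN(T/D)$ the competitive ratio is 1, and with any smaller lateness it is infinite. The optimal design handles unequal deadlines and needs no knowledge of $D$, $T$ or the power function. When delayed by $D$, it succeeds on the whole clairvoyant energy set. Its lateness is then exactly optimal among designs that do not observe the harvest.

Second, we allow any peak rate and designs that observe the harvest. For $T\ge D$ we determine $D$ plus the minimum lateness within absolute constant factors (Theorem 2). At a fixed finite peak rate its order is $D^{2/3}T^{1/3}$. The order changes to $\sqrt{DT}$ when the peak rate reaches about $\sqrt{T/D}$. A sufficiently small energy margin $\eta$ gives a third, horizon-free regime proportional to $\eta^{-1/2}$.

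To our knowledge, neither the threshold nor these scaling laws were known. Several of our tools are classical:

- Replanning without future arrivals is used in [4], [9], and prefix peak-rate bounds are used in [10].
- The comparison of convex costs through hinge functions goes back to [15].
- Our random partition is in the spirit of randomized acknowledgment policies [16].
- Averaging filters [11], [17] and convex duality [18] are standard in energy-efficient scheduling.

### C. Paper Organization and Notation

Sections II and III give the model and the problem. Section IV develops the excess function and the design based on it. Section V states the solutions, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

We write $[x]^+=\max\{x,0\}$, $|S|$ for Lebesgue measure, and $f(t-)$ for a left limit. Data are measured in nats.

## II. System Model and Event-Trigger Approach

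### A. System Model

Transmitting at rate $r$ takes power $\varphi(r)=e^r-1$. The peak rate is $R=\ln(1+p_{\max})\in(0,\infty]$.

Fix $D,T>0$. A *traffic pattern* $\mathcal J$ is a finite set of packets. Packet $j$ has release time $s_j\in[0,T]$, deadline $d_j\in(s_j,s_j+D]$ and size $w_j>0$. Its *window* is $[s_j,d_j]$. We write $w(\mathcal P)$ for the total size of a set $\mathcal P$ of packets.

A *schedule* assigns measurable rates $r_j(t)\ge0$ that vanish before $s_j$ and satisfy $\int r_j=w_j$ and $r=\sum_jr_j\le R$. It has *lateness at most* $\ell\ge0$ if each $r_j$ vanishes after $d_j+\ell$. It is *on time* if this holds with $\ell=0$.

The pattern $\mathcal J$ is *feasible* if it has an on-time schedule. In that case $\mathrm{OPT}(\mathcal J)$ is the infimum of $\int\varphi(r)$ over its on-time schedules.

A *harvesting profile* is a function $A(t)=E_0+\int_0^tH$, where $E_0\ge0$ and $H\ge0$ is locally integrable. The battery is unlimited, so $A$ *supports* a schedule if

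$$\int_0^t\varphi(r(s))\,ds\le A(t)\qquad\text{for all }t\ge0.$$

### B. Event-Trigger Based Control

An *online design* learns $(d_j,w_j)$ at time $s_j$ and observes $A$ causally. It may know $D$, $T$ and $R$. It is *harvest-blind* if its schedule depends on the packets only.

Our designs use the architecture of [4]. At each event a planner computes a rate plan, which is followed until the next event. Here the events are packet releases or timer expirations. Our converse bounds do not assume this architecture.

We consider deterministic designs. Each converse uses countably many instances, so it also applies to randomized designs whose guarantees hold with probability one.

## III. Problem Description

Let $\eta\ge0$ be an energy margin. The main case is $\eta=0$.

**Subproblem 1 (Energy-Matching Problem).** Find the infimum $\ell_{\mathrm E}$ of those $\ell\ge0$ for which some harvest-blind online design has lateness at most $\ell$ and energy at most $(1+\eta)\mathrm{OPT}(\mathcal J)$ on every feasible $\mathcal J$.

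A harvesting transmitter must also respect the times at which energy arrives.

**Definition 1 (Energy Sets).** The set $\mathcal H_{\mathrm{off}}(\mathcal J)$ consists of the profiles that support an on-time schedule of $\mathcal J$. For an online design $\pi$, the set $\mathcal H_\ell(\pi,\mathcal J)$ consists of the profiles $A$ on which the schedule of $\pi$ has lateness at most $\ell$ and is supported by $(1+\eta)A$.

**Subproblem 2 (Energy-Set-Inclusion Problem).** Find the infimum $\ell_{\mathrm H}$ of those $\ell\ge0$ for which some online design $\pi$ satisfies

$$\mathcal H_{\mathrm{off}}(\mathcal J)\subseteq\mathcal H_\ell(\pi,\mathcal J)\qquad\text{for every }\mathcal J.\tag{1}$$

We call the two subproblems together the *Minimum-Lateness Problem*.

**Lemma 1.** *A design that achieves lateness $\ell$ in Subproblem 1, when delayed by $D$, satisfies (1) with lateness $\ell+D$. Hence $\ell_{\mathrm H}\le\ell_{\mathrm E}+D$.*

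*Proof.* Let $\mathcal J'$ contain the packets released by $t-D$. By causality, the delayed design spends at most $(1+\eta)\mathrm{OPT}(\mathcal J')$ up to time $t$. Every on-time schedule completes $\mathcal J'$ by time $t$. Thus $\mathrm{OPT}(\mathcal J')\le A(t)$ for every $A\in\mathcal H_{\mathrm{off}}(\mathcal J)$. ∎

## IV. Excess Function Analysis

Our planner keeps one budget for every rate level.

**Definition 2 (Excess Function).** For $\theta\ge0$, let

$$C(\mathcal J,\theta)=\max_{\mathcal P\subseteq\mathcal J}\Big\{w(\mathcal P)-\theta\,\Big|\bigcup_{j\in\mathcal P}[s_j,d_j]\Big|\Big\}.$$

We write $C_t(\theta)$ for its value on the packets released by time $t$, and $C_{t-}(\theta)$ for its value on those released strictly before $t$.

As a function of $\theta$, the excess is nonnegative, convex and piecewise linear. It equals $w(\mathcal J)$ at zero and vanishes for large $\theta$.

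**Lemma 2 (Properties of the Excess Function).**

*(a) Every on-time schedule satisfies $\int[r-\theta]^+\ge C(\mathcal J,\theta)$.*

*(b) Suppose $\mathcal J'$ and $\mathcal P$ are disjoint subsets of $\mathcal J$, and the windows of $\mathcal P$ lie in an interval $I$. Then $C(\mathcal J,\theta)\ge C(\mathcal J',\theta)+w(\mathcal P)-\theta|I|$.*

*Proof.* For (a), let $U$ be the union of the windows of a subset $\mathcal P$. Then $\int[r-\theta]^+\ge\int_U(r-\theta)\ge w(\mathcal P)-\theta|U|$. For (b), add $\mathcal P$ to a maximizing subset of $\mathcal J'$. ∎

**Remark 1.** The offline schedule of [9] attains equality in (a), because the set on which its rate exceeds $\theta$ is the union of the windows of the packets served there. Thus $C$ can be computed in polynomial time. Our proofs do not use this fact.

Let $y$ be the online rate, taken right-continuous, and put $G(t,\theta)=\int_0^t[y(s)-\theta]^+ds$.

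**Algorithm 1 (Envelope Design).** Stay idle until the first release. At each release time $t_n$:

1. Compute the slack $S(\theta)=C_{t_n}(\theta)-G(t_n,\theta)$.
2. Write its greatest convex minorant on $[0,\infty)$ as
$$\widehat S(\theta)=\sum_{i=1}^k\Delta_i[\theta_i-\theta]^+,\qquad\theta_1>\dots>\theta_k>0,\quad\Delta_i>0.$$
3. Plan to use rate $\theta_1$ for time $\Delta_1$, then $\theta_2$ for time $\Delta_2$, and so on, and finally rate zero.
4. Follow this plan until the next release, always serving a pending packet with the earliest deadline.

**Proposition 1 (The Current Rate Is Tight).** *Algorithm 1 is well defined, and each plan sends exactly the current backlog. For all $t$ and $\theta$,*

$$G(t,\theta)\le C_{t-}(\theta),\tag{2}$$

$$G(t,y(t))=C_t(y(t)),\qquad G(t,y(t-))=C_{t-}(y(t-)).\tag{3}$$

*Proof.* See Appendix A. ∎

Inequality (2) controls the energy, and (3) controls the lateness. To quantify the lateness we need the following function.

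**Definition 3 (Lateness Function).** For $x\ge0$, let $v(x)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $x$. Put $v(x)=0$ for $x<0$ and $u(x)=\int_0^xv$. Let $N$ be the inverse of $u$ on $[0,\infty)$.

The function $v$ is nondecreasing, and it is continuous on $[0,\infty)$. Conditioning on the first variable, and then integrating, gives

$$v(x)=1+u(x)-u(x-1),\qquad u(x)=x+\int_{x-1}^xu\qquad(x\ge0).\tag{4}$$

In particular, $v'(x)=v(x)-v(x-1)$ for $x>0$, $x\ne1$. Hence $v(x)\le e^x$, with equality on $[0,1]$, and $N(\tau)=\ln(1+\tau)$ for $\tau\le e-1$.

**Lemma 3.** *For all $\tau\ge0$, we have $\sqrt\tau-\frac13\le N(\tau)\le\sqrt{\tau+\frac49}-\frac13$.*

**Lemma 4 (Partition Lemma).** *Let $m\ge0$ be a nondecreasing right-continuous step function on $[a,b]$. There are points $a=t_0<t_1<\dots<t_k\le b$, with $k\ge0$ and each of $t_1,\dots,t_k$ a jump of $m$, such that*

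$$\sum_{i=1}^km(t_i-)(t_i-t_{i-1}+D)+m(b)(b-t_k)\le\int_a^bm+DN\Big(\frac{b-a}D\Big)m(b).\tag{5}$$

*Proof of Lemmas 3 and 4.* See Appendix B. ∎

## V. Solution to the Minimum-Lateness Problem and Discussion on Peak Power

### A. Exact Solution Without a Peak-Power Limit

**Theorem 1 (Exact Lateness Threshold).** *Let $D,T>0$.*

*(i) For every $R$ and every feasible $\mathcal J$, Algorithm 1 respects the peak rate and has lateness at most $DN(T/D)$. Moreover,*

$$\int f(y(t))\,dt\le\int f(r(t))\,dt$$

*for every on-time schedule $r$ and every nondecreasing convex $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$.*

*(ii) If $R=\infty$, then $\ell_{\mathrm E}=DN(T/D)$ for every finite $\eta\ge0$. The lower bound holds even if all windows have length exactly $D$.*

*(iii) If $R=\infty$, then for every finite $\eta\ge0$, the smallest lateness with which a harvest-blind design satisfies (1) is $D+DN(T/D)$.*

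*Proof.* See Appendix C. ∎

**Remark 2.** In (ii), a larger energy factor does not help. Lateness $DN(T/D)$ removes the entire energy cost of causality, whereas no finite energy factor permits a smaller lateness.

### B. Discussion on Peak Power and Energy Margin

The converse in Theorem 1 uses very high rates, and it does not cover designs that observe the harvest. We now remove both restrictions. Put

$$\kappa=2+R,\qquad\tau=T/D.$$

**Algorithm 2 (Frame Design).** Divide time into consecutive half-open frames $I_1,I_2,\dots$ of lengths $Dg_1,Dg_2,\dots$, where $1\le g_1\le g_2\le\cdots$. Let $W_i$ be the data released in $I_i$, with $W_0=0$.

1. At the end of $I_i$, set the nominal rate for $I_{i+1}$ to $y_i=(W_{i-1}+W_i)/(2Dg_{i+1})$.
2. Feed the nominal flow into a virtual queue of service rate $R$. Transmit at the output rate of that queue, serving packets in order of release.

**Proposition 2 (Achievability).** *Let $R<\infty$ and let $\mathcal J$ be feasible.*

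*(a) With $g_i=3\sqrt{\kappa i}$, Algorithm 2 uses energy at most $\mathrm{OPT}(\mathcal J)$. Its lateness is at most $D\big(8(\kappa\tau)^{1/3}+16\sqrt\kappa+1\big)$.*

*(b) With $0<\eta\le1$ and $g_i=g=\max\{1,3\sqrt{\kappa R/\eta}\}$, it uses energy at most $(1+\eta)\mathrm{OPT}(\mathcal J)$. Its lateness is at most $D(3g+1)$.*

*Proof.* See Appendix D. ∎

Neither choice uses $T$. In (a), the frames grow just fast enough that the energy saved by stretching pays for the lack of foresight.

**Proposition 3 (Converse for All Online Designs).** *Let $\rho\in(0,R]$ be finite and put $k=2+\rho$. Suppose that $x$ satisfies*

$$x\ge50k,\qquad x^3\le100k\tau,\qquad768\,\eta x^2\le\rho k.$$

*Then $D+\ell_{\mathrm H}\ge Dx/36000$.*

*Proof.* See Appendix E. ∎

In that proof the traffic intensity follows a random walk. A clairvoyant transmitter saves energy by holding back a little data before each decrease. An online transmitter cannot predict the decreases, so it must compensate with a growing backlog.

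**Theorem 2 (Scaling Law).** *There are absolute constants $c_1,c_2,\eta_0>0$ such that, for all $T\ge D$, $R\in(0,\infty]$ and $0\le\eta\le\eta_0$,*

$$c_1DF\le D+\ell_{\mathrm H}\le2D+\ell_{\mathrm E}\le c_2DF,$$

*where*

$$F=\max\Big\{1,\ \min\big\{(\kappa\tau)^{1/3},\ \tau^{1/2},\ (\kappa R/\eta)^{1/2}\big\}\Big\}.$$

*The last term is infinite when $\eta=0$. In that case both $D+\ell_{\mathrm H}$ and $D+\ell_{\mathrm E}$ are*

$$\Theta\Big(\min\big\{((2+R)D^2T)^{1/3},\ \sqrt{DT}\big\}\Big).$$

*Proof.* See Appendix F. ∎

**Remark 3.** The proof gives $c_2=27$ and $c_1=\eta_0=10^{-7}$. We have not optimized these constants, and the lower bound is informative only as a scaling law. The upper bound holds for all $\eta\le1$ and is achieved by harvest-blind designs. In the range of the theorem, observing the battery therefore improves $D+\ell$ by at most a constant factor.

## VI. Illustrative Examples

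**Scenario 1.** Let $D=1$. Release one nat at time $0$ and two nats at time $1/2$, both with unit windows. Algorithm 1 starts at rate 1. At time $1/2$,

$$S(\theta)=[3-\tfrac32\theta]^+-\tfrac12[1-\theta]^+,\qquad\widehat S(\theta)=\tfrac54[2-\theta]^+.$$

The transmitter therefore uses rate 2 until time $7/4$. Its lateness is $1/4$, below $N(1/2)=\ln(3/2)$. Its energy is $\frac12\varphi(1)+\frac54\varphi(2)\approx8.85$, compared with $\mathrm{OPT}=\frac32\varphi(2)\approx9.58$.

**Scenario 2.** Let $D=10$ ms, $T=1$ s and $R=\infty$. Lemma 3 places $\ell_{\mathrm E}$ between $96.6$ ms and $96.9$ ms. An allowance of $96.9$ ms suffices to match the offline energy on all traffic. With an allowance of $96.6$ ms, every online design has an infinite competitive ratio.

## VII. Conclusion

On a static Gaussian channel with an unlimited battery, lateness sublinear in the horizon can replace all knowledge of future data and energy. Without a peak-power limit, the envelope design attains the exact threshold for matching the offline energy. With a fixed finite peak power and no energy margin, the optimal order is $D^{2/3}T^{1/3}$.

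We have not determined the exact constants for finite peak power or for designs that observe the harvest. Finite batteries and fading channels are also outside our results.

## Appendix A: Proof of Proposition 1

Before the first release all quantities vanish. Suppose that (2) holds at a release time $t_n$. Then $0\le S\le C_{t_n}$, so $S$ is a nonnegative, continuous, piecewise linear function that eventually vanishes.

Its greatest convex minorant has the same properties and agrees with $S$ at zero and at each of its own kinks. Thus $\widehat S$ has the form in Step 2, with $\widehat S(\theta_i)=S(\theta_i)$. The plan sends $\sum_i\Delta_i\theta_i=S(0)$, which is the backlog.

For $t>t_n$, up to and including the next release time,

$$G(t,\theta)-G(t_n,\theta)\le\sum_i\Delta_i[\theta_i-\theta]^+\le S(\theta).$$

This continues (2). From the start to the end of the period in which rate $\theta_i$ is used,

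$$G(t,\theta_i)-G(t_n,\theta_i)=\sum_{j<i}\Delta_j(\theta_j-\theta_i)=\widehat S(\theta_i)=S(\theta_i).$$

The same identity holds at level zero once the plan is complete. This proves (3). ∎

*In the remaining appendices we divide times, sizes and energies by $D$. Rates are unchanged, so we may assume $D=1$ and $T=\tau$.*

## Appendix B: Proofs of Lemmas 3 and 4

**Lemma 3.** Put $\zeta(x)=u(x)-(x+\frac13)^2$. By (4) and direct integration, $\zeta(x)=\int_{x-1}^x\zeta$ for $x\ge0$. On $[-1,0]$ we have $-\frac49\le\zeta\le0$.

On an interval $[-1,X]$, the first point at which $\zeta$ attains its maximum cannot be positive, because the preceding average would be strictly smaller. The same argument applies to the minimum. Hence $-\frac49\le\zeta\le0$ on $[-1,\infty)$. Substituting $x=N(\tau)$ gives the claim. ∎

**Lemma 4.** Take $a=0$, and call the left side of (5) the *cost*. We first ignore the requirement that the points be jumps.

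Let $\xi$ be uniform on $(0,1)$, and use those points $t_i=u(i-1+\xi)$, $i\ge1$, that lie in $(0,b]$. The cost is linear in $m$. Also, $m$ is a nonnegative combination of indicators $\mathbf 1_{[s,b]}$ with $s\in[0,b]$.

For one such indicator, the cost is

$$\#\{i\ge1:t_i>s\}+b-t_*,$$

where $t_*$ is the last of $t_0,\dots,t_k$ not exceeding $s$. Put $n=N(s)$. The count has mean $N(b)-n$. Moreover, $t_*=u(U)$ with $U$ uniform on $(n-1,n]$. By (4), the expected cost is

$$N(b)-n+b-\int_{n-1}^nu=N(b)+b-s.$$

For general $m$, the expected cost is therefore $\int_0^bm+N(b)m(b)$. Some realization satisfies (5).

It remains to move its points to jumps. Call $m(t_i-)$ the *level* of $t_i$. The cost is the sum of the levels plus an integral over $[0,b)$. The integrand at $t$ is the level of the first point after $t$, or $m(b)$ if there is none.

Move each $t_i$, $i\ge1$, to the first jump in $[t_i,b]$, which preserves its level. If there is no such jump, its level is $m(b)$, and we delete it. Also delete duplicates.

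The sum of the levels does not increase. The levels are nondecreasing and at most $m(b)$, and points move only to the right, so the integrand does not increase either. ∎

## Appendix C: Proof of Theorem 1

### 1) Energy and peak rate in part (i)

By (2) and Lemma 2(a), every on-time schedule satisfies

$$\int[y-\theta]^+\le\int[r-\theta]^+\qquad(\theta\ge0).$$

If $R$ is finite, taking $\theta=R$ gives $y\le R$. Every $f$ in the statement has the form $f(x)=\int_{[0,\infty)}[x-\theta]^+d\sigma(\theta)$ for a nonnegative measure $\sigma$. Integrating against $\sigma$ proves the energy claim.

### 2) Lateness in part (i)

Put $\ell=N(T)$. Suppose a packet with deadline $d$ is unfinished at time $z=d+\ell$. Let $[a,z]$ be the longest interval ending at $z$ throughout which some packet with deadline at most $d$ is pending. Then $a$ is a release time and $a\le b:=\min\{d,T\}$.

Let $\mathcal P$ contain the packets with deadline at most $d$ that are released in $[a,b]$. The earliest-deadline rule serves only $\mathcal P$ during $[a,z]$, and $\mathcal P$ is unfinished at $z$. Hence

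$$\int_a^zy<w(\mathcal P).\tag{6}$$

For $t\in[a,b]$, define $m(t)=\min_{s\in[t,z]}y(s)$. This is a nondecreasing right-continuous step function with $m\le y$. Since $m(t-)=\min\{y(t-),m(t)\}$, we have $m(t-)=y(t-)$ at every jump of $m$.

Take the points of Lemma 4 and put $\theta_i=m(t_i-)=y(t_i-)$. Let $\mathcal P_i$ contain the packets of $\mathcal P$ released in $[t_{i-1},t_i)$. Lemma 2(b), (2) and (3) give

$$
\begin{aligned}
w(\mathcal P_i)-\theta_i(t_i-t_{i-1}+1)&\le C_{t_i-}(\theta_i)-C_{t_{i-1}-}(\theta_i)\\
&\le\int_{t_{i-1}}^{t_i}[y-\theta_i]^+\le\int_{t_{i-1}}^{t_i}(y-m).
\end{aligned}
$$

The remaining packets $\mathcal P_*$ are released in $[t_k,b]$, and their windows lie in $[t_k,d]$. Put $\theta=m(b)$ and choose $t'\in[b,z]$ with $y(t')=\theta$. In the same way,

$$
\begin{aligned}
w(\mathcal P_*)-\theta(d-t_k)&\le C_{t'}(\theta)-C_{t_k-}(\theta)\le\int_{t_k}^{t'}[y-\theta]^+\\
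&\le\int_{t_k}^b(y-m)+\int_b^z(y-\theta).
\end{aligned}
$$

Add these inequalities and apply (5), using $N(b-a)\le\ell$. We obtain

$$w(\mathcal P)\le\int_a^bm+\ell\theta+(d-b)\theta+\int_a^b(y-m)+\int_b^z(y-\theta)=\int_a^zy.$$

This contradicts (6) and proves (i). Together with Lemma 1, it also gives the upper bounds in (ii) and (iii).

### 3) An extremal arrival curve

Let $R=\infty$, $n_0=N(T)$ and $V=v(n_0)$. The function

$$\mu(n)=V-v(n_0-n)\qquad(n\ge0)$$

is nondecreasing, takes values in $[0,V]$, and satisfies $\mu(0)=0$. It is absolutely continuous on $[0,n_0]$, where $\mu'(n)=\mu(n+1)-\mu(n)$ almost everywhere. On $[0,T]$, define

$$M(t)=\mu(N(t)),\qquad W(t)=\int_0^t\mu(N(s)+1)\,ds.$$

For $0\le n\le n_0$,

$$W(u(n))-W(u(n-1))=\mu(n)v(n).$$

Indeed, both sides vanish at zero and have derivative $\mu(n+1)v(n)-\mu(n)v(n-1)$ almost everywhere.

Fix $t=u(n)$. We have $W'\le\mu(n)$ to the left of $u(n-1)$ and $W'\ge\mu(n)$ to its right. Thus $W(t)-W(s)-\mu(n)(t-s+1)$ is maximized over $s\in[0,t]$ at $s=u(n-1)$. By the last identity and (4), the maximum is zero. Therefore

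$$W(t)-W(s)\le M(t)(t-s+1)\qquad(0\le s\le t\le T).\tag{7}$$

The substitution $t=u(n)$ also gives

$$W(T)-\int_0^TM=\int_0^{n_0}v'(n_0-n)v(n)\,dn=n_0V.\tag{8}$$

To justify the last equality, note from (4) that $v$ has Laplace transform $\widehat v(s)=1/(s-1+e^{-s})$ for $s>1$. The convolution $v'*v$ has transform $(1-e^{-s})\widehat v(s)^2=-\widehat v\,'(s)$. This is the transform of $xv(x)$, and both functions are continuous on $[0,\infty)$.

### 4) Lower bound in part (ii)

Fix an integer $K\ge1$, and put $h=T/K$ and $t_i=ih$. For $1\le i\le K$, release at $t_i$ a packet with unit window and size $\Lambda(W(t_i)-W(t_{i-1}))$, where $\Lambda$ is a large integer. Add $\Lambda V$ to the last packet.

Let $\mathcal J_j$ consist of the first $j$ packets. Set $M_j=M(t_j)$ for $0\le j<K$, set $M_K=V$, and put $\rho_j=\Lambda(1+h)M_j$.

Packets $i,\dots,j$ have total size at most $\rho_j(t_j-t_i+1)$. For $j<K$ this follows from (7), and for $j=K$ it follows from $W'\le V$. Since $\rho_j$ is nondecreasing, serving $\mathcal J_j$ in order of release, at rate $\rho_j$ whenever data are pending, meets all deadlines. This schedule uses energy at most

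$$B_j:=(T+1)e^{\rho_j}.$$

Consider a design that achieves lateness $\ell$ in Subproblem 1, and run it on $\mathcal J_K$. Before $t_{j+1}$ it behaves as on $\mathcal J_j$, so it spends at most $(1+\eta)B_j$. By Jensen's inequality, the data it sends in $[t_j,t_{j+1})$ amount to at most

$$h\ln\big(1+(1+\eta)B_j/h\big)\le h\rho_j+O(1),$$

where $O(1)$ is independent of $\Lambda$. Likewise, it sends at most $(1+\ell)\rho_K+O(1)$ in $[T,T+1+\ell]$.

All data must be sent by $T+1+\ell$. Sum the bounds, divide by $\Lambda$, and let $\Lambda\to\infty$ and then $K\to\infty$. This gives

$$W(T)+V\le\int_0^TM+(1+\ell)V.$$

By (8), $\ell\ge n_0$.

### 5) Lower bound in part (iii)

Let $0\le j<K$ and $t_j+1<t<t_{j+1}+1$. Consider a profile with $E_0=B_j$, no harvest until $t$, and a sufficiently large harvesting rate afterwards. It belongs to $\mathcal H_{\mathrm{off}}(\mathcal J_K)$, since $\mathcal J_j$ can be served first and all other deadlines exceed $t$.

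A harvest-blind design uses the same schedule for all these profiles. If it satisfies (1), it therefore spends at most $(1+\eta)B_j$ by time $t_{j+1}+1$. The constant profile $B_K$ bounds its total energy by $(1+\eta)B_K$.

As before, the data it sends are at most

- $O(1)$ in $[0,1]$, because $\rho_0=0$;
- $h\rho_j+O(1)$ in $[t_j+1,t_{j+1}+1]$;
- $\ell\rho_K+O(1)$ in $[T+1,T+1+\ell]$.

The same limits give $W(T)+V\le\int_0^TM+\ell V$. By (8), $\ell\ge n_0+1$. ∎

## Appendix D: Proof of Proposition 2

### 1) Energy of the nominal flow

For $\lambda\ge1$, let $\psi(\lambda)=\lambda\ln\lambda-\lambda+1$. This function is nonnegative, increasing and convex. It satisfies $\varphi(r)\ge\lambda r-\psi(\lambda)$, with equality at $\lambda=e^r$. For $i\ge1$, put

$$\lambda_i=e^{y_i},\qquad\psi_i=\psi(\lambda_i),\qquad\beta_i=\tfrac12(\lambda_i+\lambda_{i+1}).$$

All sums below have finitely many nonzero terms. The nominal energy is

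$$\mathcal E=\sum_ig_{i+1}\varphi(y_i)=\sum_i\beta_iW_i-\sum_ig_{i+1}\psi_i.\tag{9}$$

Define a price $\lambda(t)=\beta_i$ on $I_i$, except that on the first time unit of each $I_{i+1}$ the price is $\max\{\beta_i,\beta_{i+1}\}$. An on-time schedule sends the data released in $I_i$ at prices of at least $\beta_i$. Integrating $\varphi(r)\ge\lambda r-\psi(\lambda)$ gives

$$\mathrm{OPT}\ge\sum_i\beta_iW_i-\sum_ig_i\psi(\beta_i)-\sum_i[\psi(\beta_i)-\psi(\beta_{i+1})]^+.\tag{10}$$

Since $\psi(\beta_i)$ lies between $\psi_i$ and $\psi_{i+1}$, the last sum is at most $\sum_i[\psi_i-\psi_{i+1}]^+$.

Let $\Gamma_i=\frac12(\psi_i+\psi_{i+1})-\psi(\beta_i)\ge0$. Suppose $\Delta=\lambda_i-\lambda_{i+1}>0$. Since $\psi''(\lambda)=1/\lambda$, we have $\Gamma_i\ge\Delta^2/(8\lambda_i)$. Consequently,

$$\psi_i-\psi_{i+1}\le y_i\Delta\le\frac{g_i\Delta^2}{8\lambda_i}+\frac{2\lambda_iy_i^2}{g_i}\le g_i\Gamma_i+\frac{2(2+y_i)\psi_i}{g_i}.$$

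The last step uses $y^2e^y\le(2+y)\psi(e^y)$. The difference of the two sides is $(y-2)e^y+y+2$, which vanishes at zero and has derivative $\psi(e^y)\ge0$.

The windows of the packets released in $I_{i-1}$ and $I_i$ lie in an interval of length at most $3g_{i+1}$. Feasibility therefore gives $y_i\le3R/2$. Thus, for every $i$,

$$[\psi_i-\psi_{i+1}]^+\le g_i\Gamma_i+3\kappa\psi_i/g_i.$$

Because the $g_i$ are nondecreasing, $\sum_ig_i(\psi_i+\psi_{i+1})/2\le\sum_ig_i\psi_i$. Combining these bounds with (9) and (10) yields

$$\mathcal E-\mathrm{OPT}\le\sum_i\Big(g_i-g_{i+1}+\frac{3\kappa}{g_i}\Big)\psi_i.\tag{11}$$

In case (a), $g_i(g_{i+1}-g_i)\ge9\kappa/(1+\sqrt2)>3\kappa$. Hence $\mathcal E\le\mathrm{OPT}$.

In case (b), the inequality $y\le\varphi(y)$ gives $\psi_i\le y_i\varphi(y_i)\le\frac32R\varphi(y_i)$. The right side of (11) is then at most $9\kappa R\mathcal E/(2g^2)\le\eta\mathcal E/2$. Hence $\mathcal E\le\mathrm{OPT}/(1-\eta/2)\le(1+\eta)\mathrm{OPT}$.

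### 2) Peak rate and lateness

Let $W(t)$ be the cumulative released data and $Y(t)$ the cumulative nominal flow. Suppose $T\in I_n$, and put $L=3g_{n+2}$. The nominal flow accounts for $W_i$ during $I_{i+1}$ and $I_{i+2}$. Thus $W(t-L)\le Y(t)\le W(t)$.

The cumulative transmitted data are

$$\widetilde Y(t)=\min_{0\le s\le t}\{Y(s)+R(t-s)\}\le W(t).$$

Outside the busy periods of the virtual queue, the transmitted rate is the nominal rate. In each busy period it equals $R$, which is the average nominal rate over that period. By Jensen's inequality, the transmitted energy is at most $\mathcal E$.

Let $X$ be the cumulative flow of an on-time schedule, extended by zero to negative times. It is $R$-Lipschitz and satisfies $W(t-1)\le X(t)\le W(t)$. For $s\le t$,

$$Y(s)+R(t-s)\ge X(s-L)+R(t-s)\ge X(t-L)\ge W(t-L-1).$$

Every packet is therefore completed within $L+1$ of its release.

In case (b), $L=3g$. In case (a), $T\ge\sum_{i<n}g_i\ge2\sqrt\kappa\,(n-1)^{3/2}$, so

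$$L=9\sqrt{\kappa(n+2)}\le9(\kappa T/2)^{1/3}+9\sqrt{3\kappa}\le8(\kappa T)^{1/3}+16\sqrt\kappa.\qquad∎$$

## Appendix E: Proof of Proposition 3

Put

$$\epsilon=\frac kx,\qquad\delta=\frac\rho8,\qquad\gamma=\frac{\delta\epsilon}{12},\qquad h=\lceil3x\rceil,\qquad K=\Big\lfloor\frac k{400\epsilon^2}\Big\rfloor.$$

The hypotheses give

$$\epsilon\le\tfrac1{50},\quad K\ge12,\quad\gamma\le\delta\le h\le4x,\quad Kh\le T,\quad2\eta h\le\gamma.\tag{12}$$

### 1) A random instance

Let $\nu_1=\varphi(\rho/2)$. Independently at each step, let $\nu_{n+1}=e^\epsilon\nu_n$ with probability $e^\epsilon/(1+e^\epsilon)$, and let $\nu_{n+1}=e^{-\epsilon}\nu_n$ otherwise. These probabilities ensure that

$$\mathbb E[\nu_n/\nu_{n+1}\mid\nu_1,\dots,\nu_n]=1.\tag{13}$$

Let $m$ be the first $n$ for which $|\ln(\nu_n/\nu_1)|\ge k/10$ or $n=K$. Put $a_n=\ln(1+\nu_n)$.

For $n\le m$, we have $|\ln(\nu_n/\nu_1)|\le k/10+\epsilon\le k/8$. The derivative of $\ln\varphi(a)$ is $\frac12+\frac12\coth(a/2)\ge\frac12+\frac1a$. Hence $\ln\varphi$ increases by at least $k/8$ on each of $[\rho/4,\rho/2]$ and $[\rho/2,3\rho/4]$. It follows that

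$$\rho/4\le a_n\le3\rho/4\qquad(n\le m).\tag{14}$$

The steps of $\ln\nu_n$ have mean in $[0,\epsilon^2/2]$ and variance at most $\epsilon^2$. The event $m<K$ therefore requires the centered walk to reach absolute value $k/10-k/800\ge k/11$. By Kolmogorov's inequality, its probability is at most $121/(400k)<1/4$. Since $K\ge12$,

$$\mathbb Em-2\ge\frac K2\ge\frac k{1000\epsilon^2}.\tag{15}$$

For $n\le m$, *phase* $n$ is the interval $[(n-1)h,nh)$. At each multiple of $1/2$ in this phase, release a packet of size $a_n/2$ with unit window. By (12), all releases lie in $[0,T]$.

Set $c_0=c_m=0$. For $0<n<m$, set $c_n=\delta$ if $\nu_{n+1}<\nu_n$, and $c_n=0$ otherwise. Take $E_0=0$ and $\nu_0=\nu_1$. During phase $n$, supply at a constant rate the total energy

$$B_n=(h+\gamma)\nu_n+c_{n-1}(\nu_n-\nu_{n-1}).$$

Supply nothing after phase $m$. The last term lies in $[-\delta\nu_n,0]$, so $0\le B_n\le2h\nu_n$.

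The traffic and the harvest before time $nh$ depend only on $\nu_1,\dots,\nu_n$. In particular, the harvest does not reveal the next step.

### 2) Every realization has a supported on-time schedule

In phase $n$, serve packets in order of release at rate $r_n=a_n+(c_{n-1}-c_n)/h$. By (14), $0\le r_n\le R$.

Let $\Phi(t)$ be the integral of the rate that equals $a_n$ in phase $n$. On $[0,mh]$, the cumulative service lies between $\Phi-\delta$ and $\Phi$, and it equals $\Phi$ at $mh$. Since $\Phi$ never exceeds the released data, no data are sent early.

The data released by a release time $s$ total $\Phi(s+\frac12)$. If $s+1\le mh$, this is at most $\Phi(s+1)-\delta$ by (14). Otherwise all data are sent before $s+1$. The schedule is therefore on time.

By (14), $(1+\nu_n)/\nu_n\le1+1/a_n\le2k/\rho$. Hence $(1+\nu_n)\delta^2/h\le\gamma\nu_n$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

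$$h\varphi(r_n)\le(h+\gamma)\nu_n+(1+\nu_n)(c_{n-1}-c_n).$$

Thus

$$B_n-h\varphi(r_n)\ge(1+\nu_n)c_n-(1+\nu_{n-1})c_{n-1}.$$

The right side telescopes, so the battery level is nonnegative at every phase boundary. The level is affine within each phase. The profile therefore belongs to $\mathcal H_{\mathrm{off}}(\mathcal J)$.

### 3) Every online design accumulates backlog

Suppose a design satisfies (1) with lateness $\ell$. Let $q_n$ be its backlog just before time $nh$, with $q_0=0$. For $n\le m$, the value $q_n$ is determined by $\nu_1,\dots,\nu_n$.

At most $2(1+\ell)$ packets are unfinished at time $mh$, and each has size at most $3\delta$. Therefore

$$q_m\le6\delta(1+\ell).\tag{16}$$

In phase $n$ the design sends $ha_n+q_{n-1}-q_n$ nats. The tangent to $\varphi$ at $a_n$ shows that this costs at least $h\nu_n+(1+\nu_n)(q_{n-1}-q_n)$. Sending the final backlog costs at least $q_m$, because $\varphi(r)\ge r$. Summation by parts shows that the total energy is at least

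$$\sum_{n=1}^mh\nu_n+\sum_{n=2}^mq_{n-1}(\nu_n-\nu_{n-1})-\nu_mq_m.$$

By (1) and (12), the total energy is at most

$$(1+\eta)\sum_{n=1}^mB_n\le\sum_{n=1}^m(B_n+\gamma\nu_n).$$

Comparing the two bounds gives $q_m\ge Z_m$, where

$$Z_n=\frac1{\nu_n}\Big[\sum_{i=2}^n(q_{i-1}-c_{i-1})(\nu_i-\nu_{i-1})-2\gamma\sum_{i=1}^n\nu_i\Big].$$

We have $Z_1=-2\gamma$. For $n<m$,

$$Z_{n+1}-Z_n=(q_n-Z_n)\Big(1-\frac{\nu_n}{\nu_{n+1}}\Big)+c_n\Big(\frac{\nu_n}{\nu_{n+1}}-1\Big)-2\gamma.$$

Condition on $\nu_1,\dots,\nu_n$, on the event $n<m$. By (13), the first term has mean zero, whatever the design does. The second term has mean

$$\delta\,\frac{e^\epsilon-1}{e^\epsilon+1}\ge\frac{\delta\epsilon}3=4\gamma.$$

The conditional drift is thus at least $2\gamma$. Since $m$ is a bounded stopping time, (15) and (16) give

$$6\delta(1+\ell)\ge\mathbb EZ_m\ge2\gamma(\mathbb Em-2)\ge\frac{\delta k}{6000\epsilon}.$$

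Hence $1+\ell\ge x/36000$. ∎

## Appendix F: Proof of Theorem 2

The middle inequality is Lemma 1.

**Upper bound.** We consider which term attains the minimum in $F$.

1. If it is $\sqrt\tau$, Theorem 1(i) and Lemma 3 give $2+\ell_{\mathrm E}\le2+\sqrt\tau+\frac13\le4F$.
2. If it is $(\kappa\tau)^{1/3}$, then $\kappa^2\le\tau$, so $\sqrt\kappa\le(\kappa\tau)^{1/3}$. Proposition 2(a) gives $2+\ell_{\mathrm E}\le27F$.
3. If it is $\sqrt{\kappa R/\eta}$, Proposition 2(b) gives $2+\ell_{\mathrm E}\le3+9F\le12F$.

**Lower bound.** Let $\eta\le10^{-7}$ and $x=F/28$. If $x<200$, then $1+\ell_{\mathrm H}\ge1\ge F/5600$. Otherwise $F$ equals the minimum of the three terms, and we verify the hypotheses of Proposition 3.

If $50\kappa\le x$, take $\rho=R$, so that $k=\kappa$. Then $x^3\le F^3\le k\tau$ and $768\eta x^2\le\eta F^2\le\rho k$.

If $50\kappa>x$, take $k=x/50\ge4$ and $\rho=k-2$. Then $k/2\le\rho<R$ and $x^3=50kx^2\le50k\tau$. Also,

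$$768\eta x^2=1.92\cdot10^6\,\eta k^2\le k^2/2\le\rho k.$$

In both cases, $1+\ell_{\mathrm H}\ge F/(28\cdot36000)\ge10^{-7}F$. ∎
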